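# Topological Obstructions to Communication over a Cost-Constrained Arbitrarily Varying Channel under a State-Myopic Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite arbitrarily varying channel (AVC) whose encoder sees the jamming state non-causally through a noisy memoryless channel. Budkuley and Jaggi found its randomized coding capacity, showed that a stochastic encoder attains this capacity if it attains any positive rate, and asked about cost constraints. We show that their second result has no computable or finite-letter counterpart under such constraints. We construct channels with input and state costs for which, at suitable budgets, a positive rate without shared randomness is achievable exactly when an associated Boolean formula can be satisfied *continuously* as the jammer's type varies. Under both constraints, it follows that arbitrarily little extra observation noise can reduce the capacity from nearly its randomized value to zero, and that positivity is undecidable for rational channels. It also follows that, along a segment of observation channels with everything else fixed, the capacity can be positive on any prescribed effectively open set and zero elsewhere. Under a state constraint alone, the capacity cannot be computed to within one bit.

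## I. Introduction

A message is to be sent over a memoryless channel $W_{Y|X,S}$ whose state sequence is chosen by a jammer who knows the code. The encoder is *state-myopic*: before transmitting, it observes the whole state sequence through a discrete memoryless channel $P_{Z|S}$. Budkuley and Jaggi [1] introduced this model and gave a single-letter expression for its randomized coding capacity. They also proved that the capacity under a stochastic encoder is either zero or equal to that expression. They list cost constraints among the extensions left open. In this work we ask how far the second result can be extended in that direction.

The model joins two classical ones. For the state-oblivious AVC [2], the dichotomy is due to Ahlswede [3], and the capacity vanishes exactly when the channel is symmetrizable [5], [6]. Csiszár and Narayan [6] also treated input and state constraints. Apart from one boundary value of the jammer's budget, they obtained a single-letter capacity formula, in which positivity is decided by comparing that budget with a cost of symmetrization. For the state-omniscient AVC, Ahlswede [4] showed that shared randomness is unnecessary. Pereg and Steinberg [7] found its randomized coding capacity under constraints, together with a condition under which deterministic codes attain it. One might therefore expect a combination of the formulas of [1] and [6] to cover the myopic case.

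We show that no such formula exists. A myopic encoder can estimate the jammer's type, and can use the estimate to choose which forgeries to make expensive. Because the observation is noisy, the jammer can choose a type at which the encoder switches between two such choices, and both then occur with probability bounded away from zero. Reliable communication thus requires a policy that varies continuously with the type, and such a policy can be ruled out topologically. We prove an exact positivity criterion of this kind for a family of channels. From it we derive discontinuity, undecidability, and the absence of a finite-letter formula.

Capacity problems are known to be undecidable for channels with memory [8], [9] and for networks [10]; see [11] for quantum channels. For AVCs, Boche, Schaefer and Poor [12] showed that symmetrizability is undecidable when the channel entries are given as computable reals, although for rational entries it is a linear program. Our undecidability results concern finite, memoryless, point-to-point channels with rational entries, under vanishing average error.

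Several ideas come from other areas. Undecidability through contractibility of loops is due to Gafni and Koutsoupias [13] and Herlihy and Rajsbaum [14], in asynchronous distributed computing. Our simplest example is a form of Lamport's Buridan principle [15]. The simulation of machines by piecewise affine maps is classical, and our use of it is close to that of Asarin and Bouajjani [16]. The converse combines the usual forging attack [2], [5] with reverse hypercontractivity [17].

Section II describes the setup and the channels. Section III states the results, Section IV proves them, and Section V discusses their scope. Two lemmas are proved in the Appendix.

## II. Notation and Problem Setup

### A. Notation

Boldface letters denote sequences of length $n$, and $T_{\mathbf b}$ is the type of $\mathbf b$. We write $[m]=\{1,\dots,m\}$, and $\mathcal P(\mathcal B)$ for the set of distributions on $\mathcal B$. For $\mathcal B'\subseteq\mathcal B$, we regard $\mathcal P(\mathcal B')$ as a face of $\mathcal P(\mathcal B)$. The output distribution of a channel $V$ under the input distribution $p$ is $pV$. An unmarked norm is the $l_\infty$ norm, and $\log$ has base 2.

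### B. Problem Setup

All alphabets are finite. The jammer picks $\mathbf s$. The encoder receives the message and $\mathbf Z\sim P^n_{Z|S}(\cdot|\mathbf s)$, and sends $\mathbf X$. The decoder receives $\mathbf Y\sim W^n_{Y|X,S}(\cdot|\mathbf X,\mathbf s)$.

The constraints are those of [6]. Every codeword that the encoder can emit must satisfy $\sum_i g(x_i)\le n\Gamma$. The jammer must use an *admissible* sequence, meaning one with $\sum_i\ell(s_i)\le n\Lambda$. We allow negative costs. Adding a constant to a cost function and to its budget restores the usual normalization.

Error probabilities are maximized over admissible $\mathbf s$. We write

- $C_d$ for the capacity of deterministic codes under maximum error over messages;
- $C_s$ for the capacity of codes with a stochastic encoder under average error;
- $C_r$ for the capacity of randomized codes under maximum error.

Deterministic codes under average error and stochastic encoders under maximum error have capacities between $C_d$ and $C_s$. We bound $C_d$ from below and $C_s$ from above, so our results apply to all four.

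### C. Formulas and Their Channels

A *formula* $\Phi$ consists of the following data.

1. Finite alphabets $\mathcal B$ and $\mathcal O$. We put $d=|\mathcal B|$.
2. Finitely many variables and a nonempty finite list of clauses. A clause $c$ contains one or more distinct variables $v$, each with a sign $\sigma_{cv}\in\{+1,-1\}$. It also has a nonempty *scope* $\mathcal B_c\subseteq\mathcal B$.
3. A channel $V_j$ from $\mathcal B$ to $\mathcal O$ for every variable or clause $j$.

We call $\Phi$ *regular* if all entries of all the $V_j$ are positive and $V_c$ has linearly independent rows for every clause $c$. We call it *uniform* if all the $V_j$ are equal. A *solution* is a family of functions $f_v:\mathcal P(\mathcal O)\to\mathbb R$, one for each variable, such that

$$
\max_{v\in c}\ \sigma_{cv}f_v(pV_v)>0\qquad\text{for every clause }c\text{ and every }p\in\mathcal P(\mathcal B_c).\tag{1}
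$$

Thus $v$ is true where $f_v>0$ and false where $f_v<0$. Where $f_v=0$, neither of its literals holds. A solution is *continuous* if every $f_v$ is continuous.

We refer to variables and clauses together as *roles*, and number them $1,\dots,r$. A variable $v$ and a clause $c$ are *adjacent* if $v\in c$. Each role $j$ sorts its neighbours $k$ into classes $\chi_j(k)\in[m_j]$:

- For a variable, $m_v=2$. The class $\chi_v(c)$ is 1 if $\sigma_{cv}=+1$, and 2 otherwise.
- For a clause, $m_c$ is the number of its variables, and $\chi_c$ is a bijection from these to $[m_c]$.

Note that $m_j\le r$. For adjacent $j,k$ and $a\in\{0,\dots,r\}$, define

$$
h_{jk}(a)=\mathbf 1\{1\le a\le m_j\}-m_j\,\mathbf 1\{a=\chi_j(k)\}\ \ge\ 1-r.\tag{2}
$$

Put $H=8dr^2$ and $A=3r(r+1)$, and fix an integer $L\ge2$. The channel $\mathcal W(\Phi,L)$ is defined as follows.

- **Input.** A letter is $x=(a,e,t,w)$. It has a *label* $a\in\{0,\dots,r\}$, a *power* $e\in\{-1,0,1\}$, a *pointer* $t\in[r]$ and a *payload* $w\in[L]$. Hence $|\mathcal X|=AL$.
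- **State.** A letter is $s=(b,j,k,x')$. Here $j,k$ are adjacent roles, $b$ lies in the scope of the clause among them, and $x'=(a',e',t',w')\in\mathcal X$.
- **Observation.** $Z=(j,O)$, where $O\sim V_j(\cdot|b)$.
- **Output.** $Y=\big(b,\{(j,x),(k,x')\}\big)$, where the pair in braces is unordered.
- **Costs.** $g(x)=e$ and $\ell(s)=h_{kj}(a')+Hke'$.

In words, the jammer assigns role $j$ to the encoder and forges a letter $x'$ in an adjacent role $k$. The decoder sees both letters but is not told which one is genuine. States with $a'=e'=0$ cost nothing, so admissible sequences exist whenever $\Lambda\ge0$.

A label $a\in[m_j]$ is cheap to forge next to the neighbours in class $a$, and expensive next to the others. A variable uses its label to declare one of its two literals false. A clause uses its label to name the literal on which it relies. Forgery is cheap in both directions exactly when a clause relies on a false literal.

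## III. The Main Results

**Theorem 1.** *The following hold for $\mathcal W(\Phi,L)$ and $\Gamma,\Lambda\ge0$.*

*(a) Let $\Phi$ be regular, with no continuous solution, and let $\Lambda\ge Hr\Gamma$. Then $C_s=0$. More precisely, if $\nu$ is the smallest entry of the $V_j$, then every code with a stochastic encoder and $N$ messages, of any block length, has average error at least*
$$\tfrac12\big((2r)^{-4/\nu^2}-1/N\big).$$

*(b) Let $\Phi$ be regular, with a continuous solution. Then there is $\Lambda_0>0$ such that $C_d\ge\log L$ whenever $\Lambda\le\Lambda_0$. If $\Phi$ is also uniform, one can take $\Lambda_0=1/2$.*

*(c) Let every $V_j$ be the identity, and let $\Phi$ have a solution, continuous or not. Then $C_d\ge\log L$ whenever $\Lambda\le1/2$.*

*(d) For every $\Phi$, we have $\log L\le C_r\le\log L+\log A$.*

For regular uniform formulas, Theorem 1 gives a necessary and sufficient condition for positive capacity throughout the rectangle

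$$
\mathcal R=\{(\Gamma,\Lambda):\ 0\le\Gamma\le 1/(4Hr),\ \ 1/4\le\Lambda\le1/2\}.
$$

**Example.** Let $\mathcal B=\mathcal O=\{1,2\}$, and let every $V_j$ be a binary symmetric channel with crossover probability $\varepsilon$. Take four clauses:

- $v_1\vee\neg v_2$ and $\neg v_1\vee v_2$, both with scope $\{1,2\}$;
- $v_1$, with scope $\{1\}$;
- $\neg v_1$, with scope $\{2\}$.

There is no continuous solution. Indeed, the last two clauses force $f_{v_1}(pV_{v_1})$ to vanish at some $p$, and there the first two require $f_{v_2}$ to be both negative and positive. For $\varepsilon=0$, a discontinuous solution sets both functions to $1$ when $p(1)\ge1/2$, and to $-1$ otherwise. Hence, throughout $\mathcal R$,

$$
C_d\ge\log L\ \text{ if }\varepsilon=0,\qquad C_s=0\ \text{ if }0<\varepsilon<1/2.
$$

Since $A$ does not depend on $L$, arbitrarily little noise can destroy a capacity whose ratio to $C_r$ is arbitrarily close to one.

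With three letters in $\mathcal B$, the obstruction is the homotopy class of a loop.

**Theorem 2.** *Fix a channel $V$ with three inputs, positive entries and linearly independent rows. Let $K$ be a finite simplicial complex containing the edges $12$, $23$ and $31$. From $K$ one can effectively construct a formula $\Phi_K$, with all $V_j=V$, such that $\mathcal W(\Phi_K,L)$ satisfies the following throughout $\mathcal R$:*

$$
C_d\ge\log L\ \text{ if the loop }1231\text{ is contractible in }K,\qquad C_s=0\ \text{ otherwise.}
$$

*Consequently, no algorithm can distinguish $C_s=0$ from $C_d\ge0.99\,C_r>0$, given rational channels, costs and budgets.*

The alphabets in Theorem 2 grow with $K$. In the next result they are fixed. A set $\mathcal U\subseteq(0,1)$ is *effectively open* if it is the union of a recursively enumerable family of open intervals with rational endpoints.

**Theorem 3.** *Let $\mathcal U\subseteq(0,1)$ be effectively open, and let $L\ge2$. There are a deterministic channel $W_{Y|X,S}$, integer costs $g,\ell$, and rational observation channels $P^0,P^1$ with the following property. At the budgets $\Gamma=\Lambda=0$, under the observation channel $(1-\theta)P^0+\theta P^1$,*

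$$
C_d\ge\log L\ \text{ for }\theta\in\mathcal U,\qquad C_s=0\ \text{ for }\theta\in[0,1]\setminus\mathcal U.
$$

The last result removes the input constraint.

**Theorem 4.** *Suppose that only the jammer is constrained. No algorithm, given rational $W_{Y|X,S}$, $P_{Z|S}$, $\ell$ and $\Lambda$, always returns a number within one bit of $C_s$.*

*Remarks:*

1. Theorem 3 excludes finite-letter formulas, whatever finite cardinality bounds they use. Consider expressions built from the channel entries, real constants, arithmetic, entropies, and finitely many suprema and infima over distributions on fixed finite alphabets. The optimizations may be restricted by equalities and inequalities between such expressions. The formulas of [1] and [6] have this form. All such expressions are definable in the real exponential field, in which every definable subset of $\mathbb R$ is a finite union of points and intervals [18]. Now take $\mathcal U=\bigcup_{k\ge1}\big(\frac1{k+1},\frac1k\big)$ and $L=8$. An expression within one bit of $C_s$ for all $\theta$ would exceed $3/2$ exactly on $\mathcal U$, which is impossible.

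2. Take $\mathcal U=(0,\omega)$ with $\omega=\sum_{k\in E}2^{-k}$, where $E$ is a recursively enumerable, non-recursive set of positive integers. The capacity then drops to zero at the non-computable parameter value $\omega$.

## IV. Proofs

### A. Proof of Theorem 1

#### 1) Converse

We prove (a). The following lemma is a form of the reverse hypercontractive bound of Mossel, Oleszkiewicz and Sen [17]. A direct proof, with the constant used here, is in the Appendix.

**Lemma 5.** *Let $\pi\in\mathcal P(\mathcal O\times\mathcal O)$ have all entries at least $\nu^2>0$, and let $(\mathbf O,\mathbf O')\sim\pi^n$. For all $F,G:\mathcal O^n\to[0,1]$,*
$$
\mathbb E[F(\mathbf O)G(\mathbf O')]\ge\big(\mathbb EF(\mathbf O)\ \mathbb EG(\mathbf O')\big)^{4/\nu^2}.
$$

Fix a code with $N$ messages and average error $\epsilon$. We extract a candidate continuous solution from the code, and attack at a point where it fails.

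For a codeword $\mathbf x$ and a role $j$, let $\operatorname{top}_j(\mathbf x)$ be the element of $[m_j]$ that occurs most often among the labels of $\mathbf x$. Ties go to the smallest element. By (2),

$$
\operatorname{top}_j(\mathbf x)=\chi_j(k)\quad\Longrightarrow\quad\sum_{i=1}^n h_{jk}(a_i)\le0.\tag{3}
$$

For $q\in\mathcal P(\mathcal O)$, run the encoder on a uniform message and the observations $Z_i=(j,O_i)$, where $\mathbf O\sim q^n$. Let $\phi_{j,a}(q)$ be the probability that $\operatorname{top}_j(\mathbf X)=a$. This is a polynomial in $q$.

The functions $f_v=\phi_{v,2}-\phi_{v,1}$ are continuous, so they violate (1) for some clause $c$ and some $p\in\mathcal P(\mathcal B_c)$. This says that $\phi_{v,\chi_v(c)}(pV_v)\ge1/2$ for every $v\in c$. The numbers $\phi_{c,\chi_c(v)}(pV_c)$, for $v\in c$, sum to one. We can therefore fix $v\in c$ with

$$
\phi_{v,\chi_v(c)}(pV_v)\ge\frac12,\qquad \phi_{c,\chi_c(v)}(pV_c)\ge\frac1r.\tag{4}
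$$

Draw $\mathbf B\sim p^n$. Given $\mathbf B$, run two independent copies of the encoder, with independent uniform messages $M$ and $M'$.

- The first observes $(v,O_i)$ with $O_i\sim V_v(\cdot|B_i)$, and emits $\mathbf X$.
- The second observes $(c,O'_i)$ with $O_i'\sim V_c(\cdot|B_i)$, and emits $\mathbf X'$.

Let $\mathcal E$ be the event that $\operatorname{top}_v(\mathbf X)=\chi_v(c)$ and $\operatorname{top}_c(\mathbf X')=\chi_c(v)$. The pairs $(O_i,O_i')$ are i.i.d., and each possible value has probability at least $\nu^2$. Apply Lemma 5 to the conditional probabilities of the two equalities given $\mathbf O$ and $\mathbf O'$, respectively. By (4),

$$
\mathbb P(\mathcal E)\ge(2r)^{-4/\nu^2}.\tag{5}
$$

Define state sequences by $S_i=(B_i,v,c,X_i')$ and $S_i'=(B_i,c,v,X_i)$. On $\mathcal E$, (3) and the input constraint show that each costs at most $Hrn\Gamma\le n\Lambda$. Both are then admissible.

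The pairs $(\mathbf X,\mathbf S)$ and $(\mathbf X',\mathbf S')$ produce the same output. Let $\hat M$ be the decoder's estimate from that output. Conditionally on $\mathbf S$, the pair $(M,\mathbf X)$ is distributed as in an actual transmission under $\mathbf S$. Hence

$$\mathbb P(\hat M\ne M,\ \mathbf S\text{ admissible})\le\epsilon,$$

and the same bound holds for $M'$ and $\mathbf S'$. If $M\ne M'$, then $\hat M$ differs from at least one of them. Thus $\mathbb P(\mathcal E)\le2\epsilon+1/N$. Together with (5), this proves (a).

#### 2) Achievability

We prove (b) and (c) together. The next lemma, proved in the Appendix, turns a solution into rules for choosing labels.

**Lemma 6.** *Under the hypothesis of (b), there are $\delta,\eta>0$ and maps $\alpha_j:\mathcal P(\mathcal O)\to[m_j]$ with the following property. Suppose that $v\in c$, that $p\in\mathcal P(\mathcal B)$ and $q,q'\in\mathcal P(\mathcal O)$, and that*

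$$
p(\mathcal B_c)\ge1-\eta,\qquad\|q-pV_c\|\le2\delta,\qquad\|q'-pV_v\|\le2\delta.
$$

*Then $\alpha_c(q)\ne\chi_c(v)$ or $\alpha_v(q')\ne\chi_v(c)$.*

*One can take $\eta=1/(2d)$ if $\Phi$ is uniform, and $\eta\le\min\{\delta,1/(2d)\}$ otherwise. Under the hypothesis of (c), such maps exist for $\delta=0$ and $\eta=1/(2d)$.*

*Code design:* Put $\Lambda_0=d\eta$, which equals $1/2$ for uniform formulas. Let $\Lambda\le\Lambda_0$, $n\ge1/(2d\eta)$ and $n_1=\lceil2d\eta n\rceil$. Then

$$
n_1\le n,\qquad n_1\le4d\eta n,\qquad n\Lambda\le n_1/2.\tag{6}
$$

The message set is $[L]^n$.

*Encoder operations:* The encoder observes $z_i=(j_i,o_i)$. It sorts the positions by $j_i$, breaking ties by index. Let $j^*$ be the role in place $\lceil n/2\rceil$ of this order, so that $j^*$ is a median. The codeword is formed as follows.

- The payloads spell the message.
- The pointers are $t_i=j_{i+1}$, where $j_{n+1}=j_1$.
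- The first $n_1$ labels equal $\alpha_{j^*}(T_{\mathbf o})$. The others are $0$.
- The power is $-1$ at the first $\lfloor n/2\rfloor$ positions of the sorted order, $+1$ at the last $\lfloor n/2\rfloor$, and $0$ at the remaining position, if there is one.

Since $\sum_ie_i=0$, the input constraint holds. Moreover,

$$
\sum_i j_ie_i=\sum_i(j_i-j^*)e_i=\sum_i|j_i-j^*|.\tag{7}
$$

*Decoder operations:* Call a pair $(\mathbf s,\mathbf z)$ *typical* if $\mathbf s$ is admissible, $\mathbf z$ shows the roles $j_i$ that $\mathbf s$ assigns to the encoder, and

$$
\Big\|T_{\mathbf o}-\frac1n\sum_iV_{j_i}(\cdot|b_i)\Big\|\le\delta.\tag{8}
$$

The decoder looks for a message that yields the received $\mathbf y$ under some typical pair. It outputs this message if there is exactly one, and declares an error otherwise.

*Error analysis:* Fix an admissible $\mathbf s$. In case (b), Hoeffding's inequality shows that $(\mathbf s,\mathbf Z)$ is typical except with probability at most $2|\mathcal O|e^{-2n\delta^2}$. In case (c), it is always typical. It remains to show that two different messages cannot yield the same output under typical pairs.

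A *thread* of $\mathbf y$ is a choice of one of the two entries $(j_i,x_i)$ at each position, such that the pointer of $x_i$ equals $j_{i+1}$ for all $i$, cyclically. The genuine entries form a thread. The two entries at any position have different roles, so two threads that agree at position $i$ also agree at position $i+1$. Therefore

$$
\text{two threads either coincide or differ at every position.}\tag{9}
$$

Suppose that different messages yield the same output under the typical pairs $(\mathbf s,\mathbf z)$ and $(\mathbf s',\mathbf z')$. Write $z_i=(j_i,o_i)$ and $z_i'=(k_i,o'_i)$. Let $\mathbf x,\mathbf x'$ be the two codewords and $j^*,k^*$ the two medians. The payloads differ, so (9) gives

$$
s_i=(b_i,j_i,k_i,x_i'),\qquad s_i'=(b_i,k_i,j_i,x_i)\qquad\text{for all }i.
$$

Put $a=\alpha_{j^*}(T_{\mathbf o})$. By (6), (7) and the admissibility of $\mathbf s'$,

$$
\sum_{i\le n_1}h_{j_ik_i}(a)+H\sum_{i\le n}|j_i-j^*|\le\frac{n_1}2.\tag{10}
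$$

By (2), it follows that $j_i\ne j^*$ for at most $rn_1/H$ positions. The same bound holds for the number of positions with $k_i\ne k^*$. Hence the set $I=\{i:(j_i,k_i)\ne(j^*,k^*)\}$ satisfies

$$
|I|\le\frac{n_1}{4dr}\le\eta n<n.\tag{11}
$$

In particular, $j^*$ and $k^*$ are adjacent. If $c$ is the clause among them, then $T_{\mathbf b}(\mathcal B_c)\ge1-\eta$.

If $a\ne\chi_{j^*}(k^*)$, then every term of the first sum in (10) with $i\notin I$ equals $1$. That sum is then at least $n_1-r|I|\ge3n_1/4$, contradicting (10). The same reasoning applies to $\mathbf s$, and so

$$
\alpha_{j^*}(T_{\mathbf o})=\chi_{j^*}(k^*),\qquad\alpha_{k^*}(T_{\mathbf o'})=\chi_{k^*}(j^*).\tag{12}
$$

The average in (8) equals $T_{\mathbf b}V_{j^*}$ if $\Phi$ is uniform. Otherwise, by (11), it is within $\eta\le\delta$ of $T_{\mathbf b}V_{j^*}$. In either case $\|T_{\mathbf o}-T_{\mathbf b}V_{j^*}\|\le2\delta$, and likewise $\|T_{\mathbf o'}-T_{\mathbf b}V_{k^*}\|\le2\delta$. Now (12) contradicts Lemma 6 with $p=T_{\mathbf b}$. This proves (b) and (c).

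#### 3) Randomized codes

Set all labels and powers to zero, and keep the pointers. Put a shared uniform password in the first $\lceil\sqrt n\rceil$ payloads and the message in the rest. The decoder selects the thread that carries the password.

By (9), the only possible false thread consists of all the forged entries. These are determined by $\mathbf s$, so they carry the password with probability $L^{-\lceil\sqrt n\rceil}$. Thus $C_r\ge\log L$. Under a fixed admissible state sequence the output is a function of the input, so $C_r\le\log|\mathcal X|$. This proves (d). ∎

### B. Proof of Theorem 2

Let $\mathcal V$ be the vertex set of $K$. Realize $K$ as the set $|K|\subseteq\mathcal P(\mathcal V)$ of distributions whose support is a face. Put $\mathcal B=\{1,2,3\}$ and $\Delta=\mathcal P(\mathcal B)$. The loop is the inclusion $\partial\Delta\to|K|$. It is contractible exactly when this inclusion extends continuously to $\Delta$.

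The formula $\Phi_K$ has one variable for each vertex, and the following clauses:

1. $\bigvee_{v\in\mathcal V}v$, with scope $\mathcal B$;
2. $\bigvee_{v\in J}\neg v$, with scope $\mathcal B$, for each nonempty $J\subseteq\mathcal V$ that is not a face;
3. $\neg v$, with scope $\{b,b'\}$, for each two-element set $\{b,b'\}\subset\mathcal B$ and each vertex $v\notin\{b,b'\}$.

Suppose that $G:\Delta\to|K|$ is a continuous extension of the inclusion. Since $p\mapsto pV$ is injective, Tietze's extension theorem gives continuous functions on $\mathcal P(\mathcal O)$ with

$$
f_v(pV)=G_v(p)-\frac1{2|\mathcal V|}.
$$

Some coordinate of $G(p)$ is at least $1/|\mathcal V|$, which gives clause 1. Every non-face contains a vertex at which $G(p)$ vanishes, which gives the clauses in 2. Finally, $G(p)=p$ on $\partial\Delta$, which gives the clauses in 3.

Conversely, let $(f_v)$ be a continuous solution. Define

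$$
G_v(p)=\frac{\max\{f_v(pV),0\}}{\sum_{u\in\mathcal V}\max\{f_u(pV),0\}}.
$$

The denominator is positive by clause 1, and $G(p)\in|K|$ by the clauses in 2. By the clauses in 3, $G$ maps each side of $\Delta$ into itself. The straight-line homotopy therefore joins $G|_{\partial\Delta}$ to the inclusion within $|K|$. Since $G|_{\partial\Delta}$ extends to $\Delta$, the loop is contractible. The first assertion now follows from Theorem 1.

Contractibility is undecidable by the following standard reduction (cf. [13], [14]). By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem, and it is the fundamental group of a finite simplicial complex $K_0$ [19]. Given a word, form the corresponding closed edge path. Attach a triangulated mapping cylinder of this path whose free end is a triangle on new vertices $1,2,3$. The resulting complex deformation retracts to $K_0$, and the loop $1231$ is contractible exactly when the word is trivial.

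Finally, take $V$ rational and $L=A^{99}$. Then $\log L\ge0.99\,C_r>0$ by Theorem 1(d). ∎

### C. Proof of Theorem 3

*Step 1: a program that stops exactly when $\theta\in\mathcal U$.* The set $\mathcal U$ is the union of a recursively enumerable family of intervals

$$\big(i2^{-k},(i+2)2^{-k}\big),\qquad 0\le i\le2^k-2.$$

To see this, list all intervals of this form that lie inside one of the intervals defining $\mathcal U$.

A counter machine has finitely many counters, which it can increment, test for zero, and decrement when nonzero. Such machines compute all partial recursive functions [20]. We add a real register $\zeta$ and three instructions, in which $k$ denotes the value of the first counter:

- RESET: set $\zeta$ to $0$.
- ADD: replace $\zeta$ by $\zeta+2^{-k}$.
- TEST: stop if $\zeta<\theta<\zeta+2\cdot2^{-k}$, and continue otherwise.

The program starts with all counters and $\zeta$ equal to zero, and enumerates the pairs $(i,k)$. For each pair, it loads $k$ into the first counter and executes RESET, then ADD $i$ times, then TEST. It never stops in any other way. Hence it stops exactly when $\theta\in\mathcal U$.

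*Step 2: a piecewise affine map.* Represent a configuration by a point of a unit cube $\mathbb I$, with the following coordinates:

- the line number divided by the number of lines;
- a coordinate $u=2^{-k}$ for each counter, where $k$ is its value;
- the numbers $\zeta$ and $\theta$;
- a *clock*, which starts at $1$ and is halved at every step.

Each instruction acts affinely on one or two rational polytopes, on which the line coordinate is fixed. An increment halves $u$. A conditional decrement has the pieces $\{u=1\}$ and $\{u\le1/2\}$, and doubles $u$ on the second. RESET needs no restriction. Writing $u_1$ for the coordinate of the first counter, ADD has the piece $\{\zeta+u_1\le1\}$. TEST has the pieces $\{\theta\le\zeta\}$ and $\{\theta\ge\zeta+2u_1\}$, with the same action on both.

We obtain a continuous map $\Psi:\mathcal D\to\mathbb I$, where $\mathcal D$ is a finite union of rational polytopes $\mathcal D_l$ and $\Psi$ is affine on each. Neither $\mathcal D$ nor $\Psi$ depends on the parameter. The initial point $\xi_0$ is an affine function of $\theta$, and its orbit leaves $\mathcal D$ exactly when $\theta\in\mathcal U$.

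*Step 3: the formula.* Take two variables $v_1,v_2$ and the clauses below. Each clause $c$ comes with a polytope $\Pi_c\subseteq\mathbb I\times\mathbb I$.

| Clause | Polytope | Resulting requirement |
|---|---|---|
| $v_1$ | $\{(\xi_0,\xi_0)\}$ | $F_1(\xi_0)>0$ |
| $\neg v_1$ | $\{(\xi,\xi):\xi\text{ has clock }0\}$ | $F_1<0$ where the clock is $0$ |
| $\neg v_1\vee v_2$, one for each $l$ | $\{(\xi,\Psi\xi):\xi\in\mathcal D_l\}$ | $F_1(\xi)\ge0\Rightarrow F_2(\Psi\xi)>0$ on $\mathcal D_l$ |
| $v_1\vee\neg v_2$ | $\{(\xi,\xi):\xi\in\mathbb I\}$ | $F_2(\xi)\ge0\Rightarrow F_1(\xi)>0$ on $\mathbb I$ |

Let $\mathcal B_c$ have one letter for each vertex of $\Pi_c$, and let $\mathcal B=\mathcal O$ be the disjoint union of these sets. Since $d$ exceeds the dimension of $\mathbb I$, there is a rational affine injection $\iota$ of $\mathbb I$ into the strictly positive distributions on $\mathcal O$. For the letter $b$ of a vertex $(\xi,\xi')$, put

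$$
V_{v_1}(\cdot|b)=\iota(\xi),\qquad V_{v_2}(\cdot|b)=\iota(\xi').
$$

For every clause, put $V_c(o|b)=\frac12\mathbf 1\{o=b\}+\frac1{2d}$.

The resulting formula $\Phi_\theta$ is regular. The parameter enters only the rows of $V_{v_1}$ and $V_{v_2}$ at the single letter of the first clause, and it enters them affinely. Hence the alphabets, the costs and $W_{Y|X,S}$ of $\mathcal W(\Phi_\theta,L)$ are fixed, and its observation channel has the required form.

As $p$ ranges over $\mathcal P(\mathcal B_c)$, the pair $(pV_{v_1},pV_{v_2})$ ranges over $(\iota\times\iota)(\Pi_c)$. Write $F_i=f_{v_i}\circ\iota$. By Tietze's theorem, $\Phi_\theta$ has a continuous solution exactly when some continuous $F_1,F_2:\mathbb I\to\mathbb R$ meet the requirements in the table.

*Step 4: solvability.* Suppose that the orbit $\xi_0,\xi_1,\dots$ is infinite. The first, third and fourth requirements give $F_1(\xi_i)>0$ for all $i$. Any limit point of the orbit then has $F_1\ge0$ and clock $0$, which violates the second requirement. So there is no continuous solution.

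Suppose instead that the orbit ends at $\xi_\tau\notin\mathcal D$. Choose positive radii $\varepsilon_\tau,\dots,\varepsilon_0$, in this order, so that the closed balls $\mathbb B_i\subseteq\mathbb I$ of radius $\varepsilon_i$ about $\xi_i$ have three properties:

- no ball contains a point with clock $0$;
- $\mathbb B_\tau$ does not meet $\mathcal D$;
- $\|\Psi\xi-\xi_{i+1}\|\le\varepsilon_{i+1}/2$ for all $\xi\in\mathbb B_i\cap\mathcal D$ and $i<\tau$.

This is possible because $\mathcal D$ is closed and $\Psi$ is continuous. Set

$$
F_1(\xi)=\max_i\big(\varepsilon_i-\|\xi-\xi_i\|\big),\qquad F_2=F_1-\tfrac14\min_i\varepsilon_i.
$$

Then $F_1\ge0$ exactly on the union of the balls, and the first, second and fourth requirements are immediate. If $\xi\in\mathcal D$ and $F_1(\xi)\ge0$, then $\xi\in\mathbb B_i$ for some $i<\tau$. Hence $F_1(\Psi\xi)\ge\varepsilon_{i+1}/2$ and $F_2(\Psi\xi)>0$, which is the third requirement.

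Thus $\Phi_\theta$ has a continuous solution exactly when $\theta\in\mathcal U$. Parts (a) and (b) of Theorem 1 both apply at $\Gamma=\Lambda=0$, and give the result. ∎

### D. Proof of Theorem 4

We make the encoder pay for power in rate. Start from $\mathcal W(\Phi_K,L)$ with $V$ rational, and remove the input constraint. Let a letter of power $e$ carry a payload in $[L]^{1-e}$, that is, two, one or no symbols. Make the same change to the forged letters. Put $\Lambda=1/2$ and $\gamma=1/(2Hr)$.

Suppose that the loop is contractible. The code of Section IV-A has $\sum_ie_i=0$, so it has room for exactly $n$ payload symbols. We fill these in order with the message. The error analysis is unchanged, and $C_d\ge\log L$.

Suppose that the loop is not contractible. Fix a code with $N$ messages and average error $\epsilon$. Construct $\mathbf B,\mathbf X,\mathbf X'$ and $\mathcal E$ as in the converse. The derivation of (5) did not use the input constraint, so (5) still holds.

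Call a codeword *heavy* if $\sum_ie_i>\gamma n$. There are at most $N_0=A^nL^{(1-\gamma)n}$ heavy codewords. Fix a letter $x_0$ with label and power zero. Given $\mathbf B$, the pair $(M,\mathbf X)$ is distributed as in a transmission under the admissible state sequence $(B_i,v,c,x_0)_{i\le n}$. Under that sequence the decoder's estimate is a function of the codeword, so at most $N_0$ messages can be decoded from heavy codewords. Therefore

$$
\mathbb P(\mathbf X\text{ is heavy})\le\epsilon+N_0/N,
$$

and the same bound holds for $\mathbf X'$.

If $\mathcal E$ occurs and neither codeword is heavy, then $\mathbf S$ and $\mathbf S'$ each cost at most $Hr\gamma n=n/2$. The last step of the converse now gives

$$
(2r)^{-4/\nu^2}\le4\epsilon+\frac{1+2N_0}{N}.
$$

Hence $C_s\le(1-\gamma)\log L+\log A$. For $L=(8A)^{2Hr}$, this bound equals $\log L-3$. An approximation of $C_s$ to within one bit would therefore decide whether the loop is contractible. ∎

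## V. Discussion and Conclusion

*The effect of the budget:* Without constraints, one good code can be used repeatedly as an inner code, or as a prefix that conveys a key as in [1] and [3]. A fixed code also remains good after a small change of $P_{Z|S}$. Under a state constraint, the jammer can concentrate its budget on some of the blocks, and these arguments fail. The Example shows that the stability they provide can fail as well, throughout a rectangle of budgets.

*The effect of myopicity:* When $b$ is observed exactly, encoders in adjacent roles compute the same type, and can switch labels at exactly the same point. Any solution then suffices. When $b$ is observed with noise, they still learn the type to within $o(1)$. By Lemma 5, however, no block length lets them coordinate a switch reliably. Their policy must therefore be continuous, and whether a continuous policy exists depends on all the types together.

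We have shown that the capacity of the cost-constrained state-myopic AVC without shared randomness is neither computable nor given by a finite-letter formula. Our channels are specially built, and the results do not exclude formulas for restricted classes of channels or for the randomized coding capacity. Two questions remain open. Theorem 4 concerns the value of the capacity, and we do not know whether its positivity is decidable under a state constraint alone. Our encoder also observes its role without noise, and we have not treated observation channels $P_{Z|S}$ whose entries are all positive.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 5

Divergences here are in nats. Let $q,q'$ be the marginals of $\pi$, and put $\kappa=4/\nu^2$.

Given $u,u'\in\mathcal P(\mathcal O)$, draw a pair from $\pi$. Modify its coordinates using maximal couplings of $q$ with $u$ and of $q'$ with $u'$. The result is a coupling $\tilde\pi$ of $u$ and $u'$ with

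$$\|\tilde\pi-\pi\|_1\le\|u-q\|_1+\|u'-q'\|_1.$$

Bounding the divergence by the chi-square distance and then using Pinsker's inequality, we get

$$
D(\tilde\pi\|\pi)\le\nu^{-2}\|\tilde\pi-\pi\|_1^2\le\kappa\big(D(u\|q)+D(u'\|q')\big).\tag{13}
$$

We may assume that $\mathbb EF$ and $\mathbb EG$ are positive. Define distributions $\mu=Fq^n/\mathbb EF$ and $\mu'=G(q')^n/\mathbb EG$. Since $F\le1$,

$$
D_1:=D(\mu\|q^n)=\mathbb E_\mu\ln F-\ln\mathbb EF\le-\ln\mathbb EF.
$$

The analogous relations hold for $D_2:=D(\mu'\|(q')^n)$.

Couple $\mu$ and $\mu'$ one coordinate at a time, applying the construction above to their conditional distributions given their respective pasts. By (13) and the chain rule, the resulting coupling $\lambda$ satisfies $D(\lambda\|\pi^n)\le\kappa(D_1+D_2)$. Jensen's inequality now gives

$$
\begin{aligned}
\ln\mathbb E[FG]&\ge\mathbb E_\lambda\ln(FG)-D(\lambda\|\pi^n)\\
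&\ge\ln(\mathbb EF\,\mathbb EG)-(\kappa-1)(D_1+D_2)\\
&\ge\kappa\ln(\mathbb EF\,\mathbb EG).
\end{aligned}
$$

∎

### B. Proof of Lemma 6

For a clause $c$, let $\hat p_c(q)$ minimize $\|q-pV_c\|_2$ over $p\in\mathcal P(\mathcal B)$. The rows of $V_c$ are linearly independent. Hence the minimizer is unique and continuous in $q$, and $\hat p_c(pV_c)=p$.

*Enlarging the scopes.* We first arrange that the inequality in (1) holds on the larger sets

$$\Delta_c=\{p\in\mathcal P(\mathcal B):p(\mathcal B_c)\ge1-\eta\}.$$

For a continuous solution, compactness shows that it does so for all sufficiently small $\eta$.

If $\Phi$ is uniform, which includes case (c), take $\eta=1/(2d)$. Write $V$ and $\hat p$ for the common values of $V_j$ and $\hat p_c$. Let $\rho(p)$ be the distribution proportional to $\max\{p(b)-\eta,0\}$. The normalizing constant is at least $1/2$, so $\rho$ is continuous. It maps $\Delta_c$ into $\mathcal P(\mathcal B_c)$. Replacing $f_v(q)$ by $f_v\big(\rho(\hat p(q))V\big)$ therefore gives the inequality in (1) on $\Delta_c$, and preserves continuity.

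*The rules.* Let $\alpha_v(q)=2$ if $f_v(q)>0$, and $\alpha_v(q)=1$ otherwise. Then

$$
\alpha_v(q')=\chi_v(c)\quad\Longrightarrow\quad\sigma_{cv}f_v(q')\le0.\tag{14}
$$

Let $\alpha_c(q)=\chi_c(v)$, where $v\in c$ maximizes $\sigma_{cv}f_v(\hat p_c(q)V_v)$. Ties go to the smallest $v$.

*Case (c).* Here $\delta=0$, so $q=q'=p$. If $\alpha_c(q)=\chi_c(v)$, then $\sigma_{cv}f_v(q')>0$. By (14), $\alpha_v(q')\ne\chi_v(c)$.

*Case (b).* By compactness, there is $\beta>0$ such that the left side of (1) is at least $3\beta$ on $\Delta_c$, for every $c$. By uniform continuity, there is $\delta>0$ such that the conditions $\|q-pV_c\|\le2\delta$ and $\|q'-pV_v\|\le2\delta$ imply

$$
|f_u(\hat p_c(q)V_u)-f_u(pV_u)|<\beta\ \text{ for all }u\in c,\qquad|f_v(q')-f_v(pV_v)|<\beta.
$$

Suppose that $p\in\Delta_c$ and $\alpha_c(q)=\chi_c(v)$. Then $\sigma_{cv}f_v(\hat p_c(q)V_v)>2\beta$. It follows that $\sigma_{cv}f_v(pV_v)>\beta$, and hence that $\sigma_{cv}f_v(q')>0$. By (14), $\alpha_v(q')\ne\chi_v(c)$.

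Finally, if $\Phi$ is not uniform, decrease $\eta$ until $\eta\le\min\{\delta,1/(2d)\}$. This only shrinks the sets $\Delta_c$, so the conclusion is preserved. ∎
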